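# Unrestricted Nonparametric Likelihood for Sparse Network Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Empirical likelihood maximizes the probability of a sample over all distributions. This article studies its literal counterpart for one network on $n$ vertices. The probability of the observed graph is maximized over all graphon models with link probabilities at most $d/n$, without any smoothness, rank, or block restriction. Fix $\kappa\in(0,1/2)$. For $1\le d\le(1/2-\kappa)\log n$, the likelihood ratio yields a confidence region that is valid in finite samples and shrinks at a polynomial rate to the law of the network in expected edit distance. Maximum likelihood is therefore consistent in this distance, even at bounded degree. For $(1+\kappa)\log n\le d=o(n)$, it is inconsistent. For fixed $d$, the likelihood ratio test is Bahadur optimal for every null hypothesis whose graphons are uniformly bounded away from zero. A modified test is Hoeffding optimal for every null hypothesis, against all graphons bounded away from zero. We provide no efficient algorithm.

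**KEYWORDS:** Goodness-of-fit; Graphon; Large deviations; Nonparametric maximum likelihood

## 1. Introduction

Network data often consist of a single large graph in which a typical vertex has few links. The standard nonparametric model for such data is the latent variable, or graphon, model (Bollobás, Janson, and Riordan 2007; Bickel and Chen 2009). Inference in this model has largely relied on subgraph counts (Bickel, Chen, and Levina 2011). Matsushita and Otsu (2023) built an empirical likelihood from jackknife pseudo values of finitely many counts. For acyclic subgraphs, they obtained a chi-squared limit even when the degree is bounded. They left open consistent goodness-of-fit testing, selection of the number of blocks, and extension to inhomogeneous Erdős–Rényi models.

For independent data, the empirical likelihood of Owen (1988) is the actual probability of the sample, maximized over all distributions. Its large deviation optimality comes from this fact (Hoeffding 1965; Kitamura 2001). In this article, we apply the same definition to networks: we integrate out the latent variables and maximize the probability of the observed graph over all graphons with link probabilities at most $d/n$. One might expect this to fail, since a graphon with enough blocks can memorize the data. It does fail for large $d$, but it works for sufficiently sparse networks.

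There are three theoretical results, in which $\kappa\in(0,1/2)$ is fixed.

First, for $1\le d\le(1/2-\kappa)\log n$, the unrestricted likelihood ratio gives a confidence region for the entire law of the network. With high probability, every model in the region generates graphs that can be coupled with true replicates so that they differ in $O(n^{1-c})$ links on average, for some $c>0$.

Second, for fixed $d$, we establish network versions of the optimality theorems of Bahadur (1967) and Hoeffding (1965). They require the null graphons and the alternative graphons, respectively, to be bounded away from zero.

Third, maximum likelihood is inconsistent for $(1+\kappa)\log n\le d=o(n)$, even for Erdős–Rényi data. The sparsity condition is thus sharp up to a factor of two. We do not determine the exact constant.

The positive results rest on one approximation. After a vanishing amount of noise is added, the whole graphon family is represented by $e^{o(n)}$ models, with an error of $o(n)$ in log-likelihood. This error bound is uniform over all graphs with at most $n\log^2n$ edges, however unlikely they are.

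Earlier consistency results for general graphons restrict the number of fitted blocks and let the degree diverge (Wolfe and Olhede 2013; Klopp, Tsybakov, and Verzelen 2017; Borgs et al. 2021). At bounded degree the graphon itself cannot always be estimated (Mossel, Neeman, and Sly 2015). Abbe, Li, and Sly (2023) estimate its spectral components above the Kesten–Stigum threshold when all expected degrees are equal. We instead estimate the law of the graph, using couplings of the kind studied by Bollobás and Riordan (2011) and Hirst (2019).

For block models, the test of Lei (2016) and the selection criteria of Wang and Bickel (2017) and Cerqueira and Leonardi (2018) need diverging degree. At bounded degree, Yuan, Feng, and Shang (2018) test an Erdős–Rényi model against a block model, and Le and Levina (2022) select the number of blocks under spectral signal conditions. The closest precedents for our approach concern independent data: unrestricted likelihood for mixtures (Kiefer and Wolfowitz 1956; Polyanskiy and Wu 2020) and profile maximum likelihood (Acharya et al. 2017). To our knowledge, neither consistency nor large deviation optimality has been established for the unrestricted graphon likelihood.

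Section 2 presents the likelihood and the main results. Section 3 gives applications, and Section 4 concludes. Proofs are in the Appendix.

## 2. Nonparametric Likelihood

Let $A$ be the adjacency matrix of a simple undirected graph on $\{1,\dots,n\}$, and let $|A|$ be its number of edges. The researcher chooses a bound $p=d/n$ on the link probabilities, where $d$ may depend on $n$. Let $\mathcal W$ be the set of all symmetric measurable functions $W:[0,1]^2\to[0,1]$. Under $P_W$, the latent variables $\xi_i$ are iid uniform, and given them the links are independent with probabilities $pW(\xi_i,\xi_j)$. Thus

$$
P_W(A)=p^{|A|}Z_A(W),\qquad Z_A(W)=\int\prod_{i<j}W(x_i,x_j)^{A_{ij}}\{1-pW(x_i,x_j)\}^{1-A_{ij}}\,dx. \tag{1}
$$

A kernel on any standard probability space can be represented on $[0,1]$, so we regard it as an element of $\mathcal W$. We write $P_Wg$ for the expectation of $g(A)$.

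The likelihood ratio statistic is

$$
\ell(W)=\ell(W;A)=2\log\frac{\sup_{V\in\mathcal W}P_V(A)}{P_W(A)}.
$$

We call any $\widehat W$ with $\ell(\widehat W)\le1$ a maximum likelihood estimator. The confidence region is

$$
\mathcal C_\alpha=\{W:\ell(W)\le 2s_n+2\log(1/\alpha)\},\qquad s_n=\log\sum_A\sup_{V\in\mathcal W}P_V(A).
$$

The constant $s_n$ is the logarithm of the sum introduced by Shtarkov (1987). It depends only on $n$ and $d$.

For two laws $P$ and $Q$ of graphs, define

$$
\Delta(P,Q)=\frac1{nd}\min\ \mathbb E\sum_{i<j}|A_{ij}-A'_{ij}|,
$$

where the minimum is over couplings of $A\sim P$ and $A'\sim Q$. Write $\Delta(W,V)=\Delta(P_W,P_V)$, and note that $\Delta(W,V)\le1/2$.

Call a statistic *Lipschitz* if altering one link changes it by at most one. By Kantorovich duality, $nd\,\Delta(P,Q)$ is the largest difference between the means of a Lipschitz statistic under $P$ and $Q$. Examples include the maximum cut, the minimum bisection, the matching number, and the number of components.

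**Assumption A.** For a constant $\kappa\in(0,1/2)$, we have $1\le d\le(1/2-\kappa)\log n$.

The choice $d=\frac14\log n$ eventually covers every model with link probabilities $\rho_nw(\xi_i,\xi_j)$, where $w$ is bounded and $n\rho_n=O(1)$. All statements under Assumption A are made for $n\ge n_0$, where $n_0$ depends only on $\kappa$. We use the notation

$$
\epsilon_n=n^{-2\kappa/7},\qquad r_n=n^{1-\kappa/4},\qquad \zeta_n=e^{-(n\log^2n)/2},\qquad \mathcal G_n=\{A:|A|\le n\log^2n\}.
$$

### 2.1. Uniform Approximation of the Likelihood

Given $W$, define $W^*$ by adding a latent type $*$ of mass $\epsilon_n$ with $W^*(*,\cdot)=1$. Equivalently, draw a graph from $P_W$, select each vertex with probability $\epsilon_n$, and redraw all pairs containing a selected vertex as Bernoulli$(p)$.

**Proposition 1.** Suppose Assumption A holds. There is a set $\mathcal B_n\subset\mathcal W$ with $|\mathcal B_n|\le e^{r_n}$ such that every $W\in\mathcal W$ has some $B\in\mathcal B_n$ satisfying

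$$
\max_{A\in\mathcal G_n}|\log P_{W^*}(A)-\log P_{B^*}(A)|\le r_n.
$$

*Remark 1 (Role of sparsity).* Approximating a graphon in cut norm can require a number of blocks exponential in the inverse accuracy (Conlon and Fox 2012). The models in $\mathcal B_n$ have only $O(e^d\epsilon_n^{-3}\log n)$ blocks. A latent variable enters (1) through a mixture of products with few factors, and the added type keeps the integral of this mixture away from zero. A small sample of types then reproduces all such integrals with small relative error. The number of parameters is roughly $e^{2d}$, which explains the constant $1/2$.

### 2.2. Confidence Region and Consistency

**Theorem 1.**

(i) For all $n$, $d\le n$, $W\in\mathcal W$, and $\alpha\in(0,1)$, we have $P_W\{W\in\mathcal C_\alpha\}\ge1-\alpha$.

(ii) Under Assumption A, $s_n\le5r_n$.

The next theorem shows that the region is small. It also allows errors in the recorded links.

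**Theorem 2.** Suppose Assumption A holds, $A\sim P_{W_0}$ for some $W_0\in\mathcal W$, and $m\ge0$. With probability at least $1-3e^{-r_n}$, the following is true for every graph $\widetilde A$ that differs from $A$ in at most $m$ pairs:

$$
\ell(W;\widetilde A)\le12r_n\quad\Longrightarrow\quad \Delta(W,W_0)\le30\sqrt{\frac{r_n+m\log n}{n}}.
$$

Put $\eta_n=30n^{-\kappa/8}$ and take $m=0$. For $\alpha\ge e^{-r_n}$, the whole region $\mathcal C_\alpha$ then lies within $\eta_n$ of the truth, with the stated probability. So does every maximum likelihood estimator. One fitted model therefore estimates the means of all Lipschitz statistics simultaneously, with error at most $nd\eta_n=o(n)$.

*Remark 2 (Network moments).* For any parameter $\vartheta(W)$, the set $\{\vartheta(W):W\in\mathcal C_\alpha\}$ has coverage at least $1-\alpha$. This includes cyclic moments at bounded degree. The set need not shrink to a point, because models with different triangle moments can be contiguous (Mossel, Neeman, and Sly 2015). For a prespecified acyclic moment, the method of Matsushita and Otsu (2023) is cheaper and has a better guaranteed rate.

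### 2.3. Large Deviation Optimality

Let $\mathcal H\subset\mathcal W$ be a nonempty null hypothesis. A test $\psi$ assigns a rejection probability to each graph. Define its size, and its size under noise, by

$$
a(\psi)=\sup_{W\in\mathcal H}P_W\psi,\qquad a^*(\psi)=\sup_{W\in\mathcal H}P_{W^*}\psi.
$$

The likelihood ratio test is $\varphi=\mathbb I\{\mathcal C_\alpha\cap\mathcal H=\emptyset\}$.

We also define a modified test, which calibrates each approximating model separately. For $B\in\mathcal B_n$, let $\varphi_B$ maximize $P_{B^*}\psi$ subject to $a(\psi)\le\alpha e^{-r_n}$. A maximizer exists because the sample space is finite. Set

$$
\varphi^{\mathrm m}=\max_{B\in\mathcal B_n}\varphi_B.
$$

Neither $\varphi$ nor $\varphi^{\mathrm m}$ depends on the alternative.

**Theorem 3.** Suppose Assumption A holds. Both $\varphi$ and $\varphi^{\mathrm m}$ have size at most $\alpha$. For every test $\psi$ and every $W_1\in\mathcal W$:

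(i) $P_{W_1}(1-\varphi)\le P_{W_1}(1-\psi)+e^{9r_n}a^*(\psi)/\alpha+\zeta_n$.

(ii) If $a(\psi)\le\alpha e^{-r_n}$, then $P_{W_1}(1-\varphi^{\mathrm m})\le e^{3r_n}\{P_{W_1^*}(1-\psi)+\zeta_n\}$.

For graphons bounded away from zero, the noise has no effect on error exponents. Let $\mathcal W_\delta=\{W\in\mathcal W:W\ge\delta\}$.

**Theorem 4.** Fix $d\ge1$, $\theta>0$, and $\delta\in(0,1)$, and take $\alpha=e^{-n\theta}$. Let $\psi_n$ be any tests with $\limsup_n n^{-1}\log a(\psi_n)<-\theta$.

(i) If $\mathcal H\subset\mathcal W_\delta$, then

$$
\limsup_{n}\ \sup_{W_1\in\mathcal W}(P_{W_1}\psi_n-P_{W_1}\varphi)\le0.
$$

(ii) For arbitrary $\mathcal H$ and every sequence $W_n\in\mathcal W_\delta$,

$$
\limsup_n\frac1n\log P_{W_n}(1-\varphi^{\mathrm m})\le\limsup_n\frac1n\log P_{W_n}(1-\psi_n).
$$

Part (i) is optimality in Bahadur's sense: no test with a larger type I error exponent is asymptotically more powerful at any graphon. Part (ii) is optimality in Hoeffding's sense: no such test has a better type II error exponent at any alternative in $\mathcal W_\delta$.

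The competitor may know the alternative and may use any feature of the graph. Our tests do not depend on $\delta$. The null hypothesis may vary with $n$.

### 2.4. Breakdown at Logarithmic Degree

**Theorem 5.** Suppose $(1+\kappa)\log n\le d=o(n)$ for some $\kappa\in(0,1/2)$, and $A$ is drawn from the Erdős–Rényi model $W_0\equiv1$. There is a constant $c_\kappa>0$ such that, with probability tending to one:

(i) $\ell(W_0)\ge\kappa nd/2$.

(ii) Every $W$ with $\ell(W)\le n$ satisfies $\Delta(W,W_0)\ge c_\kappa$.

Above this degree, the gain from memorizing the links exceeds the cost of assigning each vertex a rare latent type. Thus sparsity itself regularizes the likelihood in Theorem 2.

## 3. Applications

Assumption A is maintained throughout this section, and $e^{-r_n}\le\alpha<1$. For a set $\mathcal H$, write $\Delta(W,\mathcal H)=\inf_{V\in\mathcal H}\Delta(W,V)$.

### 3.1. Specification Test

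**Corollary 1.** For every null hypothesis $\mathcal H$, the test $\varphi$ has size at most $\alpha$. Its power is at least $1-3e^{-r_n}$ at every $W_0\in\mathcal W$ with $\Delta(W_0,\mathcal H)>\eta_n$.

No subgraphs need to be chosen, and the null may contain infinite-dimensional nuisance parameters. Separation in $\Delta$ is a natural requirement. If $nd\,\Delta(W,V)=o(m)$, then altering at most $m$ links turns a draw from $P_W$ into a draw from $P_V$, except with vanishing probability. No procedure that tolerates $m$ recording errors can then distinguish the two models.

Inverting the test gives a comparison with arbitrary estimators, in the spirit of Acharya et al. (2017).

**Corollary 2.** Let $\vartheta:\mathcal W\to\mathbb R$. Suppose some estimator satisfies

$$
P_{W^*}\{|\widehat\vartheta-\vartheta(W)|>u\}\le\alpha e^{-10r_n}\quad\text{for all }W\in\mathcal W.
$$

Then, under every $P_{W_0}$, we have $\sup_{W\in\mathcal C_\alpha}|\vartheta(W)-\vartheta(W_0)|\le2u$ with probability at least $1-3e^{-r_n}$.

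### 3.2. Two-Sample Test

Suppose two networks on $n$ vertices have laws $P_{W_1}$ and $P_{W_2}$. Reject equality of these laws if the two regions $\mathcal C_\alpha$ are disjoint.

By Theorem 1, the size is at most $2\alpha$. By Theorem 2, the power is at least $1-6e^{-r_n}$ whenever $\Delta(W_1,W_2)>2\eta_n$. Neither a correspondence between the vertices nor independence of the networks is required.

### 3.3. Stochastic Block Model

Let $\mathcal S_K\subset\mathcal W$ consist of the block models with at most $K$ blocks of arbitrary masses. Take $\alpha=e^{-r_n}$ and test sequentially:

$$
\widehat K=\min\{K:\mathcal C_\alpha\cap\mathcal S_K\neq\emptyset\}.
$$

**Corollary 3.** Let $W_0\in\mathcal S_{K_0}$. Then $P_{W_0}\{\widehat K>K_0\}\le e^{-r_n}$. If also $K_0=1$ or $\Delta(W_0,\mathcal S_{K_0-1})>\eta_n$, then

$$
P_{W_0}\{\widehat K=K_0\}\ge1-4e^{-r_n}.
$$

The separation condition holds for all large $n$ if $d$ and $W_0$ are fixed and $W_0$ has $K_0$ blocks of positive mass with distinct expected degrees.

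This gives consistent selection at bounded degree, a regime that Cerqueira and Leonardi (2018) left open for their criterion. The last statement needs no spectral signal condition. Some separation is necessary, since a two-block model can be contiguous to a one-block model.

### 3.4. Other Network Models

The same likelihood applies without latent variables. Suppose the links are independent with arbitrary fixed probabilities $p_{ij}\le p$. Let $\overline P$ be the law of the graph after a uniformly random relabeling of its vertices.

**Theorem 6.** Under Assumption A, with probability tending to one uniformly over all such $(p_{ij})$, every $W$ with $\ell(W)\le12r_n$ satisfies

$$
\Delta(P_W,\overline P)\le43n^{-\kappa/8}.
$$

Thus maximum likelihood consistently estimates the law of the unlabeled network in every inhomogeneous Erdős–Rényi model obeying the bound. This includes degree-corrected block models with nonrandom degree parameters and $p_{ij}\le p$.

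## 4. Conclusion

The probability of a sparse network can be maximized over all bounded graphons without further regularization. The maximizer is consistent in edit distance for $1\le d\le(1/2-\kappa)\log n$ and inconsistent for $(1+\kappa)\log n\le d=o(n)$. At fixed degree, the associated tests have the optimality properties of Theorem 4.

Three questions remain. The first is the exact breakdown constant between $1/2$ and $1$. The second is the best convergence rate, since we have not optimized the exponents. The third is computation: our procedures, including their critical values, come with no efficient algorithm.

## Appendix: Proofs

Write $\epsilon=\epsilon_n$, $r=r_n$, $\zeta=\zeta_n$, $\mathcal G=\mathcal G_n$, and $\lambda f=\int f\,d\lambda$. Assumption A is in force except in Section A.5 and in the proof of Theorem 1(i). Define

$$
\tau=\epsilon(1-p)^n,\qquad k(N)=\lceil2\epsilon^{-2}\tau^{-1}\log(8nN)\rceil.
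$$

Since $(1-p)^n\ge e^{-d}/2$ for large $n$,

$$
\tau\ge1/n,\qquad k(N)\le5n^{1/2-\kappa/7}\log(8nN). \tag{2}
$$

We repeatedly use

$$
P_W(A)\le e^rP_{W^*}(A),\qquad \Delta(W,W^*)\le\epsilon,\qquad \sum_{A\notin\mathcal G}\sup_WP_W(A)\le\zeta. \tag{3}
$$

The first bound holds because no vertex has type $*$ with probability $(1-\epsilon)^n\ge e^{-r}$. For the second, couple each pair containing a selected vertex so that it differs with probability at most $p$. For the third, use $P_W(A)\le p^{|A|}$ and

$$
\sum_{A\notin\mathcal G}p^{|A|}\le e^{-n\log^2n}(1+ep)^{n^2/2}\le\zeta.
$$

### A.1. Proof of Proposition 1

Fix a vertex with row $b\in\{0,1\}^{n-1}$ and degree $|b|$. Fix the types $y_j$ of the other vertices, some of which may be $*$. The factors in (1) involving this vertex form the *row function*

$$
h(x)=\prod_{j:b_j=1}W^*(x,y_j)\prod_{j:b_j=0}\{1-pW^*(x,y_j)\}.
$$

If a probability measure $\mu$ gives mass $\epsilon$ to $*$, then

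$$
\tau\le\mu h\le1. \tag{4}
$$

The next lemma is a relative approximation bound of the type used by Haussler (1992) and Li, Long, and Srinivasan (2001).

**Lemma 1.** Let $W$ be a kernel on a set $\Omega$ of $N$ points with uniform measure $\lambda$. Let $\widehat\lambda$ be the empirical measure of $k\ge k(N)$ points sampled from $\Omega$, with or without replacement. With probability at least $1-1/n$, all row functions satisfy

$$
\widehat\lambda h\le(1+\epsilon)\lambda h+\epsilon\tau(|b|+d),\qquad \lambda h\le(1+\epsilon)\widehat\lambda h+\epsilon\tau(|b|+d). \tag{5}
$$

*Proof.* For $f:\Omega\to[0,1]$ and real $s$, convexity gives

$$
\mathbb Ee^{sk\widehat\lambda f}\le\exp\{k(e^s-1)\lambda f\}
$$

when sampling with replacement. Sampling without replacement does not increase the expectation of a convex function of the sample sum (Hoeffding 1963, Theorem 4), so the bound holds in both cases.

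Take $s=\pm\epsilon$, and use $e^\epsilon-1\le\epsilon(1+\epsilon)$ and $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$. By Markov's inequality, each of the events

$$
\{\widehat\lambda f>(1+\epsilon)\lambda f+t\},\qquad\{\lambda f>(1+\epsilon)\widehat\lambda f+t\} \tag{6}
$$

has probability at most $e^{-k\epsilon t/2}$.

Let $\mathcal F_q$ consist of the products of $q$ factors, each of the form $W(\cdot,y)$ or $1-W(\cdot,y)$ with $y\in\Omega$. Then $|\mathcal F_q|\le(2N)^q$. Set $t=\epsilon\tau q$ for $f\in\mathcal F_q$. The probability that any event in (6) occurs, for any $q\ge1$, is at most

$$
2\sum_{q\ge1}\big(2Ne^{-k\epsilon^2\tau/2}\big)^q\le2\sum_{q\ge1}(4n)^{-q}\le1/n.
$$

Since $1-pW^*=(1-p)+p(1-W^*)$, we have

$$
h=\mathbb E_T\Big[\prod_{j:b_j=1}W^*(\cdot,y_j)\prod_{j\in T}\{1-W^*(\cdot,y_j)\}\Big],
$$

where $T$ contains each $j$ with $b_j=0$ independently with probability $p$. On $\Omega$, the product in brackets is constant or belongs to $\mathcal F_q$ for some $q\le|b|+|T|$. Averaging over $T$ and using $\mathbb E|T|\le d$ gives (5). ∎

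**Lemma 2.** For every kernel $W$ on $N$ equally likely points, there is a kernel $V$ on $k(N)$ equally likely points such that, for every graph $A$,

$$
|\log Z_A(W^*)-\log Z_A(V^*)|\le\epsilon(n+nd+2|A|).
$$

*Proof.* Choose a sample with replacement that satisfies (5), and let $V$ be $W$ evaluated on that sample. Put $\mu=(1-\epsilon)\lambda+\epsilon\delta_*$ and $\widehat\mu=(1-\epsilon)\widehat\lambda+\epsilon\delta_*$. By (4) and (5),

$$
\widehat\mu h\le\{1+\epsilon(1+d+|b|)\}\,\mu h,
$$

and the same holds with $\mu$ and $\widehat\mu$ exchanged. These bounds hold for every configuration of the other types.

In (1), replace $\mu$ by $\widehat\mu$ one vertex at a time. By Fubini's theorem, the step at a vertex of degree $D_i$ changes the logarithm by at most $\epsilon(1+d+D_i)$. Summing over $i$ proves the claim. ∎

We now prove the proposition in three steps.

*Step 1: Finitely many types.* Let $N_0=\lceil e^{n^3}\rceil$, and draw $z_1,\dots,z_{N_0}$ independently and uniformly from $[0,1]$. Define $V_0(s,t)=W(z_s,z_t)$ for $s\ne t$, and $V_0(s,s)=0$.

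Two of the $n$ vertices choose the same index with probability at most $n^2/N_0$. Hence the mean of $Z_A(V_0^*)$ is within $n^2/N_0$ of $Z_A(W^*)$. Changing one $z_s$ changes $Z_A(V_0^*)$ by at most $n/N_0$, so its variance is at most $n^2/N_0$ by the Efron–Stein inequality. Consequently, some realization satisfies

$$
\sum_A|Z_A(V_0^*)-Z_A(W^*)|\le2^{n^2+1}n/\sqrt{N_0}.
$$

Assigning type $*$ to all vertices shows that $Z_A(W^*)\ge\tau^n\ge n^{-n}$. Therefore $|\log Z_A(V_0^*)-\log Z_A(W^*)|\le1$ for every $A$.

*Step 2: Fewer types.* Apply Lemma 2 twice. By (2), the first application leaves $k(N_0)\le n^4$ types. The second leaves

$$
K=k(k(N_0))=O(n^{1/2-\kappa/7}\log n)
$$

types. On $\mathcal G$, the additional error is $O(\epsilon n\log^2n)$.

*Step 3: Rounding.* Round the entries of the resulting kernel to multiples of $n^{-3}$. For $i=1,\dots,n$ in turn, substitute the rounded kernel in the factors $(i,j)$ with $j>i$. Each substitution changes the row function of vertex $i$ by at most $n^{-2}$. The bound (4) remains valid at each intermediate stage, so the logarithm changes by at most $n^{-2}/\tau\le1/n$. The total rounding error is at most one.

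Let $\mathcal B_n$ contain all rounded kernels on $K$ equally likely points. Then

$$
\log|\mathcal B_n|\le K^2\log(n^3+1)=O(n^{1-2\kappa/7}\log^3n).
$$

Both this quantity and the total error $2+O(\epsilon n\log^2n)$ are at most $r$ for large $n$. ∎

### A.2. Proof of Theorem 1

Write $L_{\mathcal H}(A)=\sup_{W\in\mathcal H}P_W(A)$.

**Lemma 3.** Every nonempty $\mathcal H\subset\mathcal W$ has a subset $\mathcal H'$ with $|\mathcal H'|\le e^r$ and

$$
L_{\mathcal H}(A)\le e^{3r}\max_{V\in\mathcal H'}P_{V^*}(A)\quad\text{for all }A\in\mathcal G.
$$

Consequently, $\sum_{A\in\mathcal G}\psi(A)L_{\mathcal H}(A)\le e^{4r}a^*(\psi)$ for every test $\psi$.

*Proof.* Group the elements of $\mathcal H$ by their approximant $B$ in Proposition 1, and choose one representative $V$ from each group. For $W$ in that group and $A\in\mathcal G$,

$$
P_W(A)\le e^rP_{W^*}(A)\le e^{2r}P_{B^*}(A)\le e^{3r}P_{V^*}(A).
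$$

For the last assertion, bound the maximum by a sum. ∎

Part (i) of the theorem follows from Markov's inequality and

$$
P_We^{\ell(W)/2}\le\sum_AL_{\mathcal W}(A)=e^{s_n}.
$$

For part (ii), Lemma 3 with $\psi=1$ and (3) give $e^{s_n}\le e^{4r}+\zeta\le e^{5r}$. ∎

### A.3. Proof of Theorem 2

We follow the classical route from entropy bounds to likelihood ratio bounds, as in Wong and Shen (1995). Concentration of Lipschitz statistics replaces independence of the observations.

**Lemma 4.** For $W\in\mathcal W$, a Lipschitz statistic $f$, and $0\le v\le2$,

$$
P_W\{f-P_Wf\ge vnd\}\le e^{-nv^2/4}.
$$

*Proof.* Given $\xi$, reveal the links one at a time. Each martingale increment is a centered Bernoulli variable with success probability at most $p$, times a predictable coefficient in $[-1,1]$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain for $0\le t\le1$

$$
\mathbb E\big[e^{t(f-\mathbb E[f\mid\xi])}\mid\xi\big]\le e^{t^2nd/2}.
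$$

Changing one $\xi_i$ changes $n-1$ link probabilities by at most $p$ each. It therefore changes $\mathbb E[f\mid\xi]$ by at most $d$. Hoeffding's lemma, applied to the martingale that reveals the $\xi_i$, contributes a further factor $e^{t^2nd^2/8}$.

As $d\ge1$, it follows that $P_We^{t(f-P_Wf)}\le e^{t^2nd^2}$. Apply Markov's inequality with $t=v/(2d)$. ∎

**Lemma 5.** For $x\ge0$ and $\eta\ge2\epsilon$,

$$
P_{W_0}\{\exists W:\ \Delta(W,W_0)\ge\eta,\ P_W(A)\ge e^{-x}P_{W_0}(A)\}\le2e^{x+4r-n\eta^2/64}+\zeta.
$$

*Proof.* We may assume that $\mathcal H=\{W:\Delta(W,W_0)\ge\eta\}$ is nonempty, so $\eta\le1/2$. Take $\mathcal H'$ from Lemma 3.

For $V\in\mathcal H'$, (3) gives $\Delta(V^*,W_0)\ge\eta/2$. By duality, some Lipschitz statistic has means at least $\eta nd/2$ apart under these two laws. Split the sample space at the midpoint of the means, and apply Lemma 4 to the statistic and its negative. This gives

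$$
\sum_A\min\{P_{W_0}(A),P_{V^*}(A)\}\le2e^{-n\eta^2/64}.
$$

If $A\in\mathcal G$ belongs to the event in the lemma, then Lemma 3 gives some $V\in\mathcal H'$ with

$$
P_{W_0}(A)\le e^{x+3r}\min\{P_{W_0}(A),P_{V^*}(A)\}.
$$

Sum over $A$ and $V$, and use (3) outside $\mathcal G$. ∎

To prove the theorem, observe that altering a link $ij$ affects only factors in the row function of vertex $i$. By (4) and (2), it changes $Z_A(W^*)$ by a factor of at most $n$.

If $\ell(W;\widetilde A)\le12r$, then $Z_{\widetilde A}(W)\ge e^{-6r}Z_{\widetilde A}(W_0^*)$, because $W_0^*\in\mathcal W$. Together with (3), this yields

$$
Z_A(W^*)\ge n^{-m}e^{-r}Z_{\widetilde A}(W)\ge n^{-m}e^{-7r}Z_{\widetilde A}(W_0^*)\ge n^{-2m}e^{-8r}Z_A(W_0).
$$

Apply Lemma 5 with

$$
x=8r+2m\log n,\qquad \eta=8\sqrt{(13r+2m\log n)/n}.
$$

Except on an event of probability $2e^{-r}+\zeta\le3e^{-r}$, all such $W$ satisfy $\Delta(W^*,W_0)<\eta$. Finally,

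$$
\Delta(W,W_0)\le\eta+\epsilon\le30\sqrt{(r+m\log n)/n}.\qquad∎
$$

### A.4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The size of $\varphi$ is controlled by Theorem 1(i). For $\varphi^{\mathrm m}$, use $\varphi^{\mathrm m}\le\sum_B\varphi_B$ and $|\mathcal B_n|\le e^r$.

(i) If $\varphi(A)=0$, then $L_{\mathcal H}(A)\ge\alpha e^{-s_n}P_{W_1}(A)$. By Theorem 1(ii) and Lemma 3,

$$
P_{W_1}\{(1-\varphi)\psi\,\mathbb I_{\mathcal G}\}\le\alpha^{-1}e^{5r}\sum_{A\in\mathcal G}\psi(A)L_{\mathcal H}(A)\le e^{9r}a^*(\psi)/\alpha.
$$

The remaining part of $P_{W_1}(1-\varphi)$ is at most $P_{W_1}(1-\psi)+\zeta$.

(ii) Let $B$ approximate $W_1$ as in Proposition 1. The test $\psi$ is feasible in the definition of $\varphi_B$. Therefore

$$
\begin{aligned}
P_{W_1}(1-\varphi^{\mathrm m})&\le\zeta+e^{2r}P_{B^*}(1-\varphi_B)\\
&\le\zeta+e^{2r}P_{B^*}(1-\psi)\\
&\le\zeta+e^{2r}\{\zeta+e^rP_{W_1^*}(1-\psi)\}.
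\end{aligned}
$$

The claim follows from $1+e^{2r}\le e^{3r}$. ∎

**Lemma 6.** Fix $d$, $\delta$, and $t>1$. Uniformly over $W\in\mathcal W_\delta$ and functions $g$ with values in $[0,1]$,

$$
P_{W^*}g\le e^{O(\epsilon n)}(P_Wg)^{1-1/t}.
$$

*Proof.* Every row function satisfies $h(x)\ge\delta^{|b|}h(*)$. With $\lambda$ uniform and $\mu=(1-\epsilon)\lambda+\epsilon\delta_*$, this implies $\mu h\le(1+\epsilon\delta^{-|b|})\lambda h$. Replacing the measures one vertex at a time gives

$$
P_{W^*}(A)\le R(A)P_W(A),\qquad R(A)=\prod_i(1+\epsilon\delta^{-D_i}),
$$

where $D_i$ is the degree of vertex $i$. By Hölder's inequality, $P_{W^*}g\le(P_WR^t)^{1/t}(P_Wg)^{1-1/t}$.

The function $R$ increases when links are added, so $P_WR^t$ is largest for $W\equiv1$. We use the following inequality of Finner (1992). If each of a family of independent variables enters at most two of the nonnegative functions $f_i$, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.

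Each link enters two degrees. Hence, for $D\sim\mathrm{Bin}(n-1,p)$,

$$
P_WR^t\le\{\mathbb E(1+\epsilon\delta^{-D})^{2t}\}^{n/2}\le\{1+\epsilon4^t\exp(d\delta^{-2t})\}^{n/2}=e^{O(\epsilon n)}.
$$

The second inequality uses $(1+\epsilon y)^{2t}\le1+\epsilon(1+y)^{2t}$, which follows from convexity. ∎

*Proof of Theorem 4.* There is $\theta'>\theta$ with $a(\psi_n)\le e^{-n\theta'}$ for large $n$.

For (i), choose $t$ with $(1-1/t)\theta'>\theta$. Lemma 6 and $r=o(n)$ give $e^{9r}a^*(\psi_n)/\alpha\to0$. Now apply Theorem 3(i).

For (ii), we eventually have $a(\psi_n)\le\alpha e^{-r}$. Theorem 3(ii) and Lemma 6 give, for every fixed $t>1$,

$$
P_{W_n}(1-\varphi^{\mathrm m})\le e^{o(n)}\big[\{P_{W_n}(1-\psi_n)\}^{1-1/t}+\zeta\big].
$$

Take logarithms, divide by $n$, and use $n^{-1}\log\zeta\to-\infty$. Let $n\to\infty$ and then $t\to\infty$. ∎

### A.5. Proof of Theorem 5

We work on the event $|A|\le nd$, whose probability tends to one. Put $c=\kappa/4$.

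(i) Let $q=\lfloor p^{-1/2}/\log(1/p)\rfloor$. Partition the vertices into $K=\lceil n/q\rceil$ groups of size at most $q$. Then $\log K\le\frac12\log n+o(d)$.

Define a kernel $V$ on $K$ equally likely types. Set $V(s,t)=1$ if $A$ has a link between groups $s$ and $t$, and $V(s,t)=0$ otherwise, allowing $s=t$. Retaining only the assignment of each vertex to its own group gives

$$
Z_A(V)\ge K^{-n}(1-p)^{|A|q^2}\ge\exp\Big[-\Big\{\frac1{2(1+\kappa)}+o(1)\Big\}nd\Big], \tag{7}
$$

because $pq^2\to0$. On the other hand, $Z_A(W_0)=\exp[-\{1/2+o(1)\}nd]$. Since $\kappa/\{2(1+\kappa)\}>c$, part (i) follows.

(ii) Choose $\eta>0$ with $\eta^{-c/5}=100$. Suppose $\ell(W)\le n$ and $\iint u\le\eta^2$, where $u=1-W$. We construct a graphon with much larger likelihood, which is a contradiction.

By (7), $Z_A(W)\ge e^{-(1/2-c)nd}$ for large $n$. If an assignment satisfies $\sum_{i<j}u(x_i,x_j)\le cn^2/2$, its integrand in (1) is at most $e^{-(1/2-c/2-o(1))nd}$. Therefore at least half of $Z_A(W)$ comes from assignments with

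$$
\sum_{i<j}u(x_i,x_j)>cn^2/2. \tag{8}
$$

Let $\lambda$ be Lebesgue measure, and let $T=\{y:\lambda u(\cdot,y)>\eta\}$. Then $\lambda(T)\le\eta$. Define

$$
g_y(x)=\max\big\{\mathbb I\{x\in T\},\ \mathbb I\{y\notin T\}u(x,y)\big\},
$$

so that $\lambda g_y\le2\eta$ for every $y$.

Every assignment satisfying (8) has a vertex $j$ with $\sum_{i\ne j}g_{x_j}(x_i)\ge cn/5$. Indeed, if at least $cn/4$ vertices have types in $T$, any $j$ works. Otherwise, the pairs with both types outside $T$ contribute at least $cn^2/4$ to (8), and averaging gives such a $j$.

It follows that there are fixed $j$ and $y$ such that

$$
\int\mathbb I\Big\{\sum_{i\ne j}g_y(x_i)\ge cn/5\Big\}F_j(x_{-j})\,dx_{-j}\ge\frac{Z_A(W)}{2n}, \tag{9}
$$

where $F_j$ is the product of the factors in (1) that do not involve $j$.

Let $\lambda'$ have density proportional to $\eta^{-g_y}$. By convexity, its normalizing constant is at most $1+\lambda g_y/\eta\le3$. Let $W'$ use the kernel $W$, extended by the value one at $*$, with type distribution $(\lambda'+\delta_*)/2$. Assign type $*$ to vertex $j$ and use (9). For large $n$,

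$$
Z_A(W')\ge(1-p)^n\,6^{-n}\,100^n\,\frac{Z_A(W)}{2n}\ge e^nZ_A(W).
$$

Hence $\ell(W)\ge2n$, a contradiction.

Thus $\ell(W)\le n$ implies $\iint(1-W)>\eta^2$. Comparing expected edge counts gives $\Delta(W,W_0)\ge\eta^2/3$. ∎

### A.6. Proofs for Section 3

*Proof of Corollary 1.* This follows directly from Theorems 1 and 2. ∎

*Proof of Corollary 2.* Take

$$
\mathcal H=\{W:|\vartheta(W)-\vartheta(W_0)|>2u\},\qquad \psi=\mathbb I\{|\widehat\vartheta-\vartheta(W_0)|\le u\}.
$$

We may assume that $\mathcal H$ is nonempty. The hypothesis gives $a^*(\psi)\le\alpha e^{-10r}$, and (3) gives $P_{W_0}(1-\psi)\le e^{-9r}$. By Theorem 3(i), $\mathcal C_\alpha$ meets $\mathcal H$ with probability at most $e^{-9r}+e^{-r}+\zeta\le3e^{-r}$. ∎

*Proof of Corollary 3.* The probability bounds follow from Theorems 1 and 2. It remains to prove separation when the expected degrees are distinct.

Under $P_W$, the degree of a vertex is within $O(1/n)$ in total variation of a Poisson mixture with means $d\int W(x,y)\,dy$. This holds uniformly in $W$. Poisson mixtures with at most $K_0-1$ means in $[0,d]$ form a compact set in total variation.

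The mixture for $W_0$ lies outside this set, since its probability generating function determines its mixing distribution. Its distance from the set is therefore positive.

Altering one link changes two degrees. Hence the degree laws under $P_W$ and $P_{W_0}$ differ by at most $2d\,\Delta(W,W_0)$ in total variation. We conclude that $\liminf_n\Delta(W_0,\mathcal S_{K_0-1})>0$. ∎

*Proof of Theorem 6.* Let $W_0$ be the kernel $p_{ij}/p$ on $\Omega=\{1,\dots,n\}$, with zero diagonal and uniform measure $\lambda$. We first show that

$$
\Delta(\overline P,P_{W_0})\le3\epsilon. \tag{10}
$$

Let $Q_i$ be the law obtained by sampling the first $i$ types without replacement and the remaining types independently from $\lambda$. Then $Q_0=P_{W_0}$ and $Q_n=\overline P$.

Couple $Q_{i-1}$ and $Q_i$ so that all types other than $x_i$, and all links not involving $i$, agree. Given these variables, the two laws of row $i$ are $p^{|b|}\lambda h_b$ and $p^{|b|}\widehat\lambda h_b$. Here $h_b$ is the row function for row $b$, and $\widehat\lambda$ is uniform on $\Omega\setminus\{x_1,\dots,x_{i-1}\}$. A maximal coupling of the rows has expected Hamming distance at most

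$$
J=\sum_b|b|\,p^{|b|}\,|\widehat\lambda h_b-\lambda h_b|\le2d.
$$

The support of $\widehat\lambda$ is a uniformly random subset of size $n-i+1$. If this size is at least $k(n)$, then (5) holds with probability at least $1-1/n$. It holds for all row functions simultaneously, so their dependence on the subset is harmless. On this event,

$$
|\widehat\lambda h_b-\lambda h_b|\le\epsilon\lambda h_b+\epsilon\tau(|b|+d).
$$

Since $\tau\le\epsilon(1-p)^{n-1-|b|}$, we obtain, with $D\sim\mathrm{Bin}(n-1,p)$,

$$
J\le\epsilon d+\epsilon^2\,\mathbb E[D(D+d)]\le2\epsilon d.
$$

Summing over $i$ gives

$$
nd\,\Delta(\overline P,P_{W_0})\le2\epsilon nd+2d+2d\,k(n)\le3\epsilon nd,
$$

which proves (10).

The likelihood is invariant under relabeling, so we may regard the data as a draw from $\overline P$. By (10) and Markov's inequality, this draw can be coupled to a draw from $P_{W_0}$ with at most $m=r/\log n$ differences, except with probability $3\epsilon nd\log n/r=o(1)$. Theorem 2 and (10) then give

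$$
\Delta(P_W,\overline P)\le30\sqrt{2r/n}+3\epsilon\le43n^{-\kappa/8}.\qquad∎
$$
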